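# The Price of Anonymity: Polynomial-Time Contextual Pricing with Hidden Buyer Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider contextual pricing for a population of $K$ buyer types with linear valuations in dimension $d$. The seller knows neither the types nor their frequencies, and observes only whether each buyer purchases. Regret $\tilde O(K\sqrt{dT})$ is known to be achievable, by an algorithm whose running time is exponential in $d$. We determine the regret exponent achievable in polynomial time. For every fixed $K$, we give a polynomial-time algorithm with regret $\tilde O(d^{3K}T^{2/3})$. It allows adaptive adversarial contexts, arbitrarily rare types and arbitrarily close valuations. Conversely, if sparse parity with noise is hard, no polynomial-time algorithm has regret $\mathrm{poly}(d)\,T^{2/3-c}$ for any $c>0$, even with six types and i.i.d. contexts. Under this assumption, for every fixed $K\ge6$, requiring polynomial time raises the optimal exponent from $1/2$ to exactly $2/3$.

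## 1 Introduction

In contextual pricing, a seller sees the features of a product, posts a price, and learns whether the buyer accepts. If all buyers share one linear valuation, each answer cuts the set of possible parameters by a halfspace. This leads to polynomial-time algorithms whose regret is logarithmic in the horizon $T$ (Cohen, Lobel and Paes Leme, 2020).

Lykouris, Nietert, Okoroafor, Podimata and Zimmert (2025) introduced the heterogeneous version, in which each buyer is drawn from an unknown distribution on $K$ valuation vectors. They proved a regret bound of $\tilde O(K\sqrt{dT})$, with optimal dependence on $d$ and $T$. Their algorithm maintains a posterior over exponentially many populations and, as they note, is computationally inefficient. They also obtain this regret efficiently when an identifier of the buyer's type is revealed after each round. Efficient pricing for anonymous buyers remained open.

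Anonymity creates three difficulties.

1. *No answer excludes a parameter.* A refusal may come from any type. Contexts need not repeat, so the seller cannot average several answers to the same question.
2. *Valuations do not determine demand.* The seller must also attach a frequency to each valuation, and the order of the types changes with the context.
3. *Rare types matter.* When two prices earn almost the same revenue, a very rare type can decide which is better.

This paper addresses the following question.

> *How small can the regret of a polynomial-time seller be when buyers are heterogeneous and anonymous?*

For every fixed $K\ge6$, the answer is $T^{2/3}$, up to factors polynomial in $d$ and subpolynomial in $T$. The upper bound (Theorem 3.1) is unconditional and holds for every fixed $K$. The lower bound (Theorem 4.1) assumes the hardness of sparse parity with noise. Under the same assumption, no polynomial-time algorithm has regret $\mathrm{poly}(d,K)\,T^{1-c}$ for a fixed $c>0$ (Theorem 4.2).

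The algorithm is built from one subroutine, which we call a *filter*. A filter learns to recognize values near which more than a given fraction of the population lies. It has no false positives with high probability, and its cost is only logarithmic in the required precision. One filter locates the valuations, and chains of further filters weigh them. The seller then maximizes a pessimistic estimate of revenue.

In the lower bound, three rare types determine which of two prices is better. The feedback near these two prices is pseudorandom, so an efficient seller cannot use it. Other prices give usable feedback, but each costs constant regret. If the rare types have frequency of order $\omega$, the seller loses either about $\omega^{-2}$ by exploring or about $\omega T$ by remaining ignorant.

### 1.1 Related works

**Pricing with heterogeneous buyers.** Without contexts, the optimal regret is $\tilde\Theta(\sqrt{KT})$ for long horizons (Cesa-Bianchi, Cesari and Perchet, 2019; Bacchiocchi et al., 2025; Lykouris et al., 2025). With contexts, the closest work is Lykouris et al. (2025), whose model we use. A different literature adds context-independent noise to a single linear valuation. There, Xu and Wang (2026) obtain regret $\tilde O(T^{2/3})$ in polynomial time for stochastic contexts. In that model the exponent $2/3$ is a statistical limit, whereas here it is computational.

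**Lifting and rescaling.** Representing a union of hyperplanes as the zero set of a polynomial is the basis of generalized principal component analysis (Vidal, Ma and Sastry, 2005). Rescaling by second moments of normalized vectors goes back to Tyler (1987) and Forster (2002). Related rescalings were used by Dunagan and Vempala (2008) for linear programming and by Hardt and Moitra (2013) for subspace recovery. Our filter is an online rescaling of this kind that needs only one bit per context.

**Hardness of learning.** Klivans and Sherstov (2009), Daniely and Vardi (2021) and Tiegel (2024) prove hardness for intersections of halfspaces. Their superpolynomial bounds use a growing number of halfspaces. We need a fixed number of types and must also account for the seller's choice of price, so we give a direct reduction. One ingredient is the argument of Minsky and Papert (1969) on the conjunction of two majorities.

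### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Norms are Euclidean for vectors and spectral for matrices. The symbol $C_K$ denotes a constant that depends only on $K$ and may change between occurrences. Densities on finite cubes are relative to the uniform distribution.

### 1.3 Roadmap

Section 2 states the model and the hardness assumption. Section 3 presents the algorithm, Section 4 the lower bounds, and Section 5 the remaining questions. Proofs are in Appendices A and B.

## 2 Problem formulation

### 2.1 Contextual pricing with hidden types

There are unknown types $\theta_1,\dots,\theta_K\in[0,1]^d$, with unknown weights $w_j\ge0$ that sum to one. The seller knows $d$, $K$ and $T\ge2$. Round $t$ proceeds as follows.

1. An adversary, who may use the entire past, reveals a unit vector $u_t$ such that $v_{t,j}:=\langle\theta_j,u_t\rangle\in[0,1]$ for all $j$.
2. The seller posts $p_t\in[0,1]$.
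3. A type $j_t\sim w$ is drawn independently, and the seller observes only $y_t=\mathbf 1\{v_{t,j_t}\ge p_t\}$.

The demand and the regret are
$$
D_t(p)=\sum_jw_j\mathbf 1\{v_{t,j}\ge p\},\qquad
\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Big(\max_p pD_t(p)-p_tD_t(p_t)\Big).
$$
We write $\mathbb E_t$ for expectation given the past and $u_t$. The mass of the *window* $[v-r,v+r)$ is
$$
M_t(v,r)=D_t(v-r)-D_t(v+r).
$$

### 2.2 Polynomial time and the hardness assumption

Contexts have rational coordinates. For fixed $K$, an algorithm runs in *polynomial time* if it is a randomized Turing machine whose running time is polynomial in $d$, $T$ and the bit length of the contexts.

Given $\sigma\in\{\pm1\}^n$, a *parity sample of arity $k$ and noise $\eta$* consists of independent uniform indices $i_1,\dots,i_k\in[n]$ and the label $e\prod_l\sigma_{i_l}$. Here $e$ is an independent sign that equals $-1$ with probability $\eta$. In the *planted case*, all samples use the same uniformly random $\sigma$. In the *null case*, the labels are independent uniform signs.

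**Assumption 2.1 (Sparse parity with noise).** For every integer $s\ge1$ there is an even $k\ge4$ such that, for every constant $\eta\in(0,1/2)$, every randomized polynomial-time algorithm given $n^s$ samples distinguishes the two cases with advantage $o(1)$.

Assumptions of this form are standard in cryptography and learning theory (Alekhnovich, 2003; Applebaum, Barak and Wigderson, 2010; Daniely, 2016). Known polynomial-time attacks need about $n^{k/2}$ samples, in agreement with the sum-of-squares lower bounds of Kothari, Mori, O'Donnell and Witmer (2017). Only our lower bounds use the assumption.

## 3 Algorithm pipeline and regret upper bound

**Theorem 3.1.** For every fixed $K$, Algorithm 1 runs in polynomial time and satisfies
$$
\mathrm{Regret}(T)\le C_K(d+2)^{3K}\,T^{2/3}\log(dT)
$$
for every population and every adversary.

The algorithm uses the parameters
$$
N=\lceil T^{1/3}\rceil,\qquad Q=2^K,\qquad I=2+KQ,\qquad \Lambda=100K(d+2)T^2,
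$$
and the radii $\delta_i=\Lambda^{-(2K)^{I-i}}$ for $0\le i\le I$. Thus
$$
\delta_{i+1}=\delta_i^{1/(2K)}\ge\Lambda\delta_i,\qquad \delta_I=1/\Lambda. \tag{1}
$$
Let $\Phi(u,v)\in[-1,1]^F$ list all monomials of degree at most $K$ in $u_1,\dots,u_d,v$. Their number satisfies $F\le(d+2)^K$. Finally, $V$ is a sufficiently large integer of the form $C_KF^2$.

### 3.1 One-sided filters

A *filter* has a radius $\delta$ and a threshold $c\ge0$. It maintains an $F\times F$ matrix $R_t$, starting from $R_1=\delta^{-1}\mathrm{Id}$. In round $t$ it *accepts* $v\in[0,1]$ if $\|R_t\Phi(u_t,v)\|\le1$, and *rejects* $v$ otherwise. Set $Z_t(v)=0$ for accepted $v$. For rejected $v$, set
$$
Z_t(v)=zz^\top,\qquad z=\frac{R_t\Phi(u_t,v)}{\|R_t\Phi(u_t,v)\|}.
$$

The filter is trained on signed weights $\mu_t(v)$, supported on finitely many points of $[0,1]$. These weights are determined by the past and $u_t$, but the seller need not know them. We require two conditions.

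- **(F1)** The positive weights sum to at most $V$, and $\mu_t(v)>0$ only if $M_t(v,\delta)>c$.
- **(F2)** The filter receives a symmetric matrix $\hat H_t$ with
$$
\mathbb E_t\hat H_t=H_t:=\sum_v\mu_t(v)Z_t(v),\qquad \|\hat H_t\|\le VN,\qquad \mathbb E_t\|\hat H_t\|^2\le V^2N.
$$

Its update is
$$
R_{t+1}=(\mathrm{Id}-\alpha\hat H_t)R_t,\qquad \alpha=\frac1{2VN^2}. \tag{2}
$$

**Lemma 3.1.** Suppose that $\delta\le\Lambda^{-2K}$ and that (F1) and (F2) hold.

1. With probability at least $1-1/T$, the filter is *sound*: in every round, every accepted $v$ satisfies $M_t(v,\delta^{1/(2K)})>c$.
2. The rejected weight satisfies
$$
\mathbb E\sum_{t=1}^T\ \sum_{v\text{ rejected}}\mu_t(v)\le2VFN^2\log(4\sqrt N/\delta).
$$

The proof is in Appendix A.1. Points of positive weight nearly satisfy certain polynomial equations, and the update nearly preserves these equations. Meanwhile, rejected weight reduces $\log\det R_t$, which cannot fall far.

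### 3.2 Locating the valuations

The *locating filter* has radius $\delta_0$ and threshold $0$. Let $\Gamma=\delta_0\mathbb Z\cap[0,1]$. The weights $\mu_t$ are the distribution of the buyer's valuation, rounded down to $\Gamma$. Summation by parts gives
$$
H_t=Z_t(0)+\sum_{g\in\Gamma\setminus\{0\}}\big(Z_t(g)-Z_t(g-\delta_0)\big)D_t(g). \tag{3}
$$
Let $\Delta_{ab}(g)$ be entry $(a,b)$ of $Z_t(g)-Z_t(g-\delta_0)$, and let $S_{ab}=\sum_g|\Delta_{ab}(g)|$. The next lemma, proved in Appendix A.2, explains why one bit per context is enough.

**Lemma 3.2.** Whatever the matrix $R_t$, we have $S_{ab}\le42K$.

A *locating probe* draws $(a,b)$ uniformly from $[F]^2$ and posts $g$ with probability $|\Delta_{ab}(g)|/S_{ab}$. If $S_{ab}=0$, it posts $1$. Each round is a locating probe with probability $1/N$. By (3), an unbiased estimate of $H_t$ is
$$
\hat H_t=Z_t(0)+\mathbf 1\{\text{locating probe}\}\,NF^2S_{ab}\operatorname{sign}(\Delta_{ab}(p_t))\,y_t\,\frac{e_ae_b^\top+e_be_a^\top}2. \tag{4}
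$$

The set $\mathcal C_t$ of *candidates* is a maximal set of accepted grid points with pairwise distances greater than $2\delta_1$. If it has more than $K$ points, we keep only the first $K$.

### 3.3 Weighing the candidates

Let $\mathcal P_t$ consist of $0$ and the points $v\pm\delta_i$ that lie in $[0,1]$, for $v\in\mathcal C_t$ and $0\le i\le I$. Then $|\mathcal P_t|\le C_K$. A *demand probe* posts a uniformly random price from $\mathcal P_t$, and each round is a demand probe with probability $1/N$. For $p\in\mathcal P_t$, define the unbiased estimate
$$
\hat D_t(p)=N|\mathcal P_t|\,y_t\,\mathbf 1\{\text{demand probe at }p\}.
$$
Outside $[0,1]$ the demand is known, and we set $\hat D_t=D_t$.

The mass of a window is a subset sum of the weights, and we identify it by testing these sums in increasing order. Since the weights are unknown, we run the construction for every *guess* $\tilde w\in\{0,1/N,\dots,1\}^K$. All guesses share the same probes.

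Fix a guess, and let $0=c_0\le\dots\le c_{Q-1}$ be its subset sums, with multiplicity. For $b\in[K]$ and $0\le\ell\le Q$, put
$$
r_{b,\ell}=\delta_{2+(b-1)Q+\ell}.
$$
*Chain $b$* consists of filters at levels $\ell=0,\dots,Q-1$. The filter at level $\ell$ has radius $r_{b,\ell}$ and threshold $c_\ell$. A candidate *reaches* level $\ell$ if all earlier filters in the chain accept it. On the candidates that reach level $\ell$, we use
$$
\mu_t(v)=M_t(v,r_{b,\ell})-c_\ell,\qquad
\hat H_t=\sum_{v\text{ reaching }\ell}\big(\hat D_t(v-r_{b,\ell})-\hat D_t(v+r_{b,\ell})-c_\ell\big)Z_t(v), \tag{5}
$$
where $Z_t$ belongs to that filter. If $v$ is first rejected at level $\ell$, we set $\mathrm{score}_b(v)=c_\ell$. If it is never rejected, its score is $0$.

Windows widen along a chain, so a chain can be confused by two valuations whose distance falls within its range of radii. There are $K$ chains and only $K-1$ gaps between consecutive valuations. In every round, at least one chain therefore avoids this problem.

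### 3.4 Pessimistic pricing algorithm

Call $(b,A)$ *admissible* if $A\subseteq\mathcal C_t$ is nonempty and its points are at least $2r_{b,Q-1}$ apart. Define
$$
p(A)=(\min A-\delta_I)_+,\qquad \mathrm{val}(b,A)=p(A)\sum_{v\in A}\mathrm{score}_b(v).
$$
A guess *recommends* $p(A)$ for an admissible pair of largest value, or $0$ if there are no candidates. Every recommendation belongs to $\mathcal P_t$. We combine the guesses by the Prod rule of Cesa-Bianchi, Mansour and Stoltz (2007).

**Algorithm 1.** Initialize all filters, and give each guess the credit $W(\tilde w)=1$. In each round:

1. Observe $u_t$. Compute the candidates and the recommendation $p_t^{\tilde w}$ of every guess.
2. With probability $1/N$, make a locating probe. With probability $1/N$, make a demand probe. Otherwise, draw a guess with probability proportional to $W$ and post its recommendation.
3. Form the matrices (4) and (5). Round their entries to adjacent integers at random, preserving symmetry and expectations, and apply (2).
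4. Multiply each $W(\tilde w)$ by $1+N^{-2}p_t^{\tilde w}\hat D_t(p_t^{\tilde w})$.

The rounding in step 3 keeps bit lengths polynomial. Theorem 3.1 is proved in Appendices A.3 and A.4.

## 4 Regret lower bounds in polynomial time

**Theorem 4.1.** Under Assumption 2.1, for all $C,c>0$, no polynomial-time algorithm has regret $O(d^CT^{2/3-c})$ on all instances with six types. This holds even for i.i.d. contexts and known weights.

Consider the infimum of the exponents $a$ for which regret $\mathrm{poly}(d)\,T^a$ is achievable. Without a time restriction it is $1/2$ (Lykouris et al., 2025). By Theorems 3.1 and 4.1, under Assumption 2.1 it is $2/3$ for polynomial-time algorithms, for every fixed $K\ge6$.

### 4.1 A signal with no low-degree correlation

For odd $m$ and $\zeta\in\{\pm1\}^{2m}$, let $A_1(\zeta)$ and $A_2(\zeta)$ be the sums of the first and last $m$ coordinates. Put
$$
G(\zeta)=\mathbf 1\{A_1>0\}+\mathbf 1\{A_2>0\}-\tfrac32.
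$$

**Lemma 4.1.** For every $k$, there are an odd $m$ and a strictly positive rational density $\rho$ on $\{\pm1\}^{2m}$ such that $\rho G$ is orthogonal to every polynomial of degree at most $k^2$.

The proof is in Appendix B.1. Fix an even $k\ge4$, take these $m$ and $\rho$, and let $L=2mk$. View $z\in\{\pm1\}^L$ as a matrix with $2m$ rows and $k$ columns. Let $\zeta(z)$ be the vector of row products, and let $z^{(1)}$ be the first column. Define the affine functions
$$
h(z)=\sum_{b}\sum_{l\ge2}(1-z_{b,l}),\qquad
\lambda_1=A_1(z^{(1)})-mh,\qquad \lambda_2=A_2(z^{(1)})-mh,\qquad \lambda_3=h-1.
$$
Each $\lambda_j$ takes odd integer values. If $h=0$, then $\zeta(z)=z^{(1)}$. Otherwise $h\ge2$, so $\lambda_1,\lambda_2<0<\lambda_3$. Hence
$$
g(z):=\mathbf 1\{\lambda_1>0\}+\mathbf 1\{\lambda_2>0\}+\tfrac32\mathbf 1\{\lambda_3>0\}-\tfrac32
=\mathbf 1\{h=0\}\,G(z^{(1)}). \tag{6}
$$

For a secret $\sigma$, define a distribution $\mathcal D_\sigma$ on pairs $(x,\xi)$ as follows.

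- Draw $z$ with density $\rho(\zeta(z))$, and independent uniform indices $i_1,\dots,i_L\in[n]$.
- Set $x=((i_r,a_r))_{r\le L}$, where $a_r=z_r\sigma_{i_r}$.
- Draw a sign $\xi$ with conditional mean $\kappa g(z)$.

The constant $\kappa$ is supplied by the next lemma, proved in Appendix B.2.

**Lemma 4.2.** There are rational constants $\kappa,\eta>0$, depending only on $k$, with the following property. For $s\ge3$, a polynomial-time procedure converts $n^s$ parity samples of arity $k$ and noise $\eta$ into $n^{s-2}$ pairs $(x,\xi)$. Up to total variation $o(1)$, the pairs are i.i.d. from $\mathcal D_{\sigma_1\sigma}$ in the planted case, and i.i.d. uniform in the null case.

### 4.2 The hard population

Encode $x$ as a vector $u(x)$ with one coordinate for each triple $(r,i,a)$. The $L$ coordinates $(r,i_r,a_r)$ equal $1/L$, and the others are $0$. Append $L^2-L$ coordinates equal to $1/L$. This is a rational unit vector in dimension $d=O(n)$. Every function $L^{-1}\sum_rf_r(i_r,a_r)$ with $f_r\in[0,1]$ is the valuation of a type in $[0,1]^d$.

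Since $z_r=a_r\sigma_{i_r}$, we can fix a rational constant $\Delta\in(0,1/4]$ such that each $\frac12+\Delta\lambda_j(z)$ has this form with $f_r\in[1/4,3/4]$. For small $\omega>0$, the population is:

| Valuation | $0$ | $\frac12$ | $1$ | $\frac12+\Delta\lambda_1$ | $\frac12+\Delta\lambda_2$ | $\frac12+\Delta\lambda_3$ |
|---|---|---|---|---|---|---|
| Weight | $\frac12-2\omega$ | $\frac14-\frac32\omega$ | $\frac14$ | $\omega$ | $\omega$ | $\frac32\omega$ |

By (6), price $1/2$ earns $1/4+\omega g(z)/2$, while price $1$ earns $1/4$. A seller with small regret must therefore predict the sign of $g$. Appendix B.3 turns this prediction into a distinguisher and proves Theorem 4.1.

### 4.3 A growing number of types

The exponent of $d$ in Theorem 3.1 grows with $K$. Some growth is necessary, even if the exponent of $T$ is allowed to be close to one.

**Theorem 4.2.** Under Assumption 2.1, for all $C,c>0$ there is a $K$ such that no polynomial-time algorithm has regret $O(d^CT^{1-c})$ on all instances with $K$ types.

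The proof is in Appendix B.4.

## 5 Conclusion

For a fixed number of anonymous buyer types, regret $\tilde O(\mathrm{poly}(d)\,T^{2/3})$ is achievable in polynomial time. From six types onward, this exponent is optimal unless sparse parity with noise is easy. Three questions remain.

- **Two to five types.** Our upper bound applies, but we do not know whether polynomial time permits $\sqrt T$ regret.
- **Dependence on $K$.** The constant in Theorem 3.1 and the exponent of its running time grow very quickly with $K$. The algorithm establishes the optimal rate and is not intended to be practical.
- **Regular contexts.** The hard context distribution is unknown to the seller and depends on the secret. The gap may disappear for well-behaved distributions.

## Appendix A: Proofs for the upper bound

### A.1 Proof of Lemma 3.1

Since $\|\alpha\hat H_t\|\le1/2$, every $R_t$ has positive determinant.

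**A bound on dual vectors.** Fix $q\in\mathbb R^F$ and $\beta\ge0$ such that $|\langle q,\Phi(u_t,v)\rangle|\le\beta$ whenever $\mu_t(v)>0$. Let $a_t=R_t^{-\top}q$. We claim that
$$
\mathbb E\|a_t\|^2\le8(\delta^2\|q\|^2+N\beta^2)\qquad\text{for }t\le T+1. \tag{7}
$$
We have $\langle a_t,R_t\Phi\rangle=\langle q,\Phi\rangle$, and rejected points satisfy $\|R_t\Phi\|>1$. Discarding the negative weights gives
$$
a_t^\top H_ta_t=\sum_{v\text{ rejected}}\mu_t(v)\frac{\langle q,\Phi(u_t,v)\rangle^2}{\|R_t\Phi(u_t,v)\|^2}\le V\beta^2.
$$
Also $a_{t+1}=(\mathrm{Id}-\alpha\hat H_t)^{-1}a_t$, and $(1-x)^{-2}\le1+2x+8x^2$ for $|x|\le1/2$. By (F2) and $T\le N^3$,
$$
\mathbb E_t\|a_{t+1}\|^2\le(1+8\alpha^2V^2N)\|a_t\|^2+2\alpha V\beta^2
\le\Big(1+\frac2T\Big)\|a_t\|^2+\frac{\beta^2}{N^2}.
$$
Iterating from $a_1=\delta q$ and using $e^2<8$ proves (7).

**Part 1.** Call $B\subseteq[K]$ *blocking* if $\sum_{j\notin B}w_j\le c$. Let $q_B$ be the coefficient vector of the polynomial
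$$
\prod_{j\in B}(v-\langle\theta_j,u\rangle).
$$
Then $\|q_B\|\le(d+1)^K$.

If $\mu_t(v)>0$, the window of radius $\delta$ around $v$ has mass greater than $c$. It therefore contains the valuation of a member of every blocking set. All other factors have absolute value at most one, so (7) applies to $q_B$ with $\beta=\delta$.

By Markov's inequality and a union bound, $\|R_t^{-\top}q_B\|<\sqrt\delta$ for all $t\le T$ and all blocking $B$, except with probability
$$
2^{K+3}T\delta\big((d+1)^{2K}+N\big)\le1/T.
$$
On this event, every accepted $v$ satisfies $|\langle q_B,\Phi(u_t,v)\rangle|<\sqrt\delta$ for all blocking $B$.

Suppose an accepted $v$ had $M_t(v,\delta^{1/(2K)})\le c$. The types outside this window would form a blocking set $B$ with $|\langle q_B,\Phi(u_t,v)\rangle|\ge\delta^{|B|/(2K)}\ge\sqrt\delta$. This is a contradiction.

**Part 2.** The rejected weight in round $t$ equals $\operatorname{tr}H_t$. Since $\log\det(\mathrm{Id}-\alpha\hat H_t)\le-\alpha\operatorname{tr}\hat H_t$,
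$$
\alpha\,\mathbb E\sum_t\operatorname{tr}H_t\le F\log(1/\delta)-\mathbb E\log\det R_{T+1}.
$$
Apply (7) to each coordinate vector, with $\beta=1$. Every column of $R_{T+1}^{-\top}$ then has expected squared norm at most $16N$. Hadamard's and Jensen's inequalities give $-\mathbb E\log\det R_{T+1}\le F\log(4\sqrt N)$. Dividing by $\alpha$ proves the claim. ∎

### A.2 Proof of Lemma 3.2

As a function of $v$, an entry of $Z_t(v)$ equals $P(v)/U(v)$ where $U(v)>1$, and equals $0$ elsewhere. Here $P$ and $U(v)=\|R_t\Phi(u_t,v)\|^2$ are polynomials of degree at most $2K$.

Cut $[0,1]$ at the zeros of $U-1$ and of $P'U-PU'$, ignoring either polynomial if it vanishes identically. This leaves at most $6K+1$ open intervals, and the entry is monotone on each. The entry lies in $[-1,1]$, so each interval contributes variation at most $6$, including the jumps at its two ends. The total is at most $6(6K+1)\le42K$. ∎

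### A.3 The recommendation of the correct guess

Every filter in Algorithm 1 has radius at most $\delta_{I-1}=\Lambda^{-2K}$ and satisfies (F1) by construction. Each rounded estimate is unbiased. By Lemma 3.2 and $|\mathcal P_t|\le C_K$, it is a sum of two matrices. One has norm at most $C_KF^2$. The other has norm at most $C_KF^2N$ and vanishes outside an event of conditional probability $1/N$. Thus (F2) holds for a suitable $V=C_KF^2$, and Lemma 3.1 applies to every filter.

The *correct guess* is $\tilde w_j=\lceil Nw_j\rceil/N$. Let $\mathcal E$ be the event that the locating filter and the $KQ$ filters of this guess are all sound. Then $\mathbb P(\mathcal E^c)\le C_K/T$.

Put $\varepsilon=K/N$. If $s_0\le\dots\le s_{Q-1}$ are the subset sums of $w$, then
$$
s_\ell\le c_\ell\le s_\ell+\varepsilon. \tag{8}
$$
On $\mathcal E$, the last filter of each chain rejects everything, because $c_{Q-1}\ge1$. For a candidate $v$ first rejected at level $\ell$ of chain $b$, define
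$$
e_{t,b}(v)=M_t(v,r_{b,\ell})-c_\ell+\varepsilon.
$$
This quantity is nonnegative on $\mathcal E$. For $\ell=0$, this follows from $c_0=0$. For $\ell>0$, soundness at the previous level gives $M_t(v,r_{b,\ell})>c_{\ell-1}\ge s_{\ell-1}$. A window mass is a subset sum of $w$, so this mass is at least $s_\ell\ge c_\ell-\varepsilon$.

Let $e_t=\sum_b\sum_{v\in\mathcal C_t}e_{t,b}(v)$. Call a type *located* if the locating filter accepts its rounded valuation, and let $\nu_t$ be the total weight of the other types.

**Lemma A.1.** On $\mathcal E$, the recommendation $\tilde p_t$ of the correct guess satisfies
$$
\max_ppD_t(p)-\tilde p_tD_t(\tilde p_t)\le\nu_t+e_t+K\varepsilon+2\delta_I.
$$

*Proof.* We first show that values are pessimistic. Let $(b,A)$ be admissible, and for each $v\in A$ take the window at the level where $v$ is first rejected. These windows are disjoint and lie in $[\min A-\delta_I,\infty)$. Each has mass at least $\mathrm{score}_b(v)-\varepsilon$. Therefore
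$$
p(A)D_t(p(A))\ge\mathrm{val}(b,A)-K\varepsilon. \tag{9}
$$

We next construct a pair of large value. Every accepted grid point is within $\delta_1$ of a valuation, and two points more than $2\delta_1$ apart cannot share that valuation. So the candidate list is not truncated. By its maximality, every located type has a candidate within $3\delta_1$ of its valuation.

By (1), the $K$ intervals
$$
\big(r_{b,0}/(2K),\ 3r_{b,Q-1}\big],\qquad b\in[K],
$$
are disjoint. Choose $b$ whose interval contains none of the $K-1$ gaps between consecutive valuations. Link consecutive valuations whose gap is at most $r_{b,0}/(2K)$. The resulting clusters have diameter less than $r_{b,0}/2$ and are more than $3r_{b,Q-1}$ apart.

Let $p^*$ be an optimal price. Consider the clusters that contain both a valuation at least $p^*$ and a located type. Their total weight is at least $D_t(p^*)-\nu_t$. If there is no such cluster, the optimal revenue is at most $\nu_t$ and the lemma holds. Otherwise, choose for each such cluster a candidate within $3\delta_1$ of one of its located types, and let $A$ be the chosen set.

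Since $6\delta_1<r_{b,0}$, the pair $(b,A)$ is admissible, and the window of radius $r_{b,0}$ around each chosen candidate contains its whole cluster. It follows that
$$
p(A)\ge p^*-2\delta_I,\qquad \sum_{v\in A}\mathrm{score}_b(v)\ge D_t(p^*)-\nu_t-e_t.
$$
Both left-hand sides are nonnegative, so $\mathrm{val}(b,A)\ge p^*D_t(p^*)-2\delta_I-\nu_t-e_t$. Applying (9) to the pair of largest value finishes the proof. ∎

### A.4 Proof of Theorem 3.1

**Regret of the correct guess.** The quantity $\nu_t$ is the rejected weight of the locating filter. On $\mathcal E$, $e_t$ is the sum of the rejected weights of the $KQ$ chain filters, plus at most $K^2\varepsilon$. Each rejected weight has absolute value at most $C_K$. Restricting the expectations in Lemma 3.1 to $\mathcal E$ therefore changes them by at most $C_KT\,\mathbb P(\mathcal E^c)\le C_K$.

Since $\log(1/\delta_0)\le C_K\log(dT)$, Lemmas 3.1 and A.1 give
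$$
\mathbb E\sum_t\Big(\max_ppD_t(p)-\tilde p_tD_t(\tilde p_t)\Big)\le C_KF^3N^2\log(dT). \tag{10}
$$

**Combining the guesses.** Let $\hat r_t(\tilde w)=p_t^{\tilde w}\hat D_t(p_t^{\tilde w})\ge0$, and let $\pi_t$ be the normalized credits. Compare the final credit of one guess with the total credit, using $x-x^2\le\log(1+x)\le x$ for $x\ge0$. This gives
$$
\sum_t\hat r_t(\tilde w)-\sum_t\langle\pi_t,\hat r_t\rangle\le KN^2\log(N+1)+N^{-2}\sum_t\hat r_t(\tilde w)^2.
$$
The estimates are unbiased for the revenues of the recommendations, and $\mathbb E_t\hat r_t(\tilde w)^2\le N|\mathcal P_t|\le C_KN$. Thus following $\pi_t$ loses at most $C_KN^2\log(N+1)$ in expectation against the correct guess. Probes cost at most $2T/N\le2N^2$. Adding these terms to (10) proves the regret bound.

**Running time.** For fixed $K$, the number of features, grid points, guesses and filters is polynomial in $d$ and $T$. Each $R_t$ is a product of matrices whose entries have a common denominator and $O_K(\log(dT))$ bits, so it has polynomial bit length. All other quantities are computed from these matrices and the contexts by rational arithmetic of polynomial bit length. Each random choice has rational probabilities and can be sampled with exponentially small error, which adds $O(1)$ to the regret. ∎

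## Appendix B: Proofs for the lower bounds

### B.1 Proof of Lemma 4.1

Stiemke's lemma states that a subspace of a finite-dimensional coordinate space either contains a nonzero nonnegative vector or is orthogonal to a strictly positive vector. Apply it to $\{pG:\deg p\le k^2\}$. This subspace is rational, so the second alternative yields the required density.

Suppose instead that the first alternative holds for every odd $m$, so that $pG\ge0$ and $pG\not\equiv0$ for some $p$. Average $p$ over permutations within each half of the coordinates. Both properties are preserved, and the average has the form $P_m(A_1/m,A_2/m)$ for a nonzero polynomial $P_m$ of degree at most $k^2$.

Normalize the coefficient vectors and pass to a convergent subsequence. The limit $P$ is nonzero. It is nonnegative on $(0,1)^2$ and nonpositive on the other three open quadrants of $(-1,1)^2$.

Write $P(x,y)=x^jU(x,y)$ with $U(0,\cdot)\not\equiv0$. Choose $y_+\in(0,1)$ and $y_-\in(-1,0)$ with $U(0,y_\pm)\ne0$. The function $P(\cdot,y_+)$ changes sign at $0$, so $j$ is odd. The function $P(\cdot,y_-)$ does not, so $j$ is even. This is a contradiction. ∎

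### B.2 Proof of Lemma 4.2

**Two arities.** Since $k$ is even, replacing $\sigma$ by $\sigma_1\sigma$ does not change the samples. We may therefore assume $\sigma_1=1$. A sample whose last index is $1$ is then a sample of arity $k-1$. With probability $1-o(1)$, the input supplies $Ln^{s-2}$ independent samples of each of the arities $k$ and $k-1$. Each output pair will use at most $L$ of them.

**A decomposition.** Under $\mathcal D_\sigma$, the pair $(z,\xi)$ is independent of the indices and has density $\rho(\zeta(z))+\kappa\xi\psi(z)$. By (6),
$$
\psi(z)=\rho(\zeta(z))g(z)=\mathbf 1\{h=0\}\,(\rho G)(z^{(1)}).
$$
Expand $\psi=\sum_S\hat\psi_S\chi_S$, where $\chi_S(z)=\prod_{r\in S}z_r$. The factor $\mathbf 1\{h=0\}$ does not involve $z^{(1)}$. Lemma 4.1 therefore shows that $\hat\psi_S=0$ whenever $|S|\le k^2$.

Let $\beta=\frac12\min\rho$ and $\rho_0=(\rho-\beta)/(1-\beta)$, which is a strictly positive density. The operator that flips each coordinate independently with probability $\eta$ tends to the identity as $\eta\to0$. For a small rational $\eta>0$, $\rho_0$ is thus the image of a rational probability density $\rho_1$ under this operator. Set
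$$
\tau=(1-2\eta)^L,\qquad \Psi=\sum_S|\hat\psi_S|,\qquad \kappa=\beta\tau/\Psi.
$$
The target density is the mixture
$$
(1-\beta)\rho_0(\zeta(z))+\sum_S\frac{\beta|\hat\psi_S|}{\Psi}\Big(1+\tau\operatorname{sign}(\hat\psi_S)\,\xi\chi_S(z)\Big).
$$
It remains to sample each component without knowing $\sigma$.

**The first component.** Draw $\zeta'\sim\rho_1$. For each row $b$, take the indices of a fresh sample of arity $k$, and let $o_b$ be its label. Choose the signs $a_r$ of that row uniformly, subject to having product $\zeta'_bo_b$. The corresponding row of $z$ is then uniform subject to having product $\zeta'_be_b$, where $e_b$ is the noise in the sample. So $z$ has density $\rho_0(\zeta(z))$ and is independent of the indices. Draw $\xi$ uniformly.

**The component indexed by $S$.** Since $|S|>k^2$, we can partition $S$ into parts of sizes $k$ and $k-1$. Fill each part with the indices of a fresh sample of that arity. Draw all other indices and all signs $a_r$ uniformly.

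Let $\xi$ be the product of $\operatorname{sign}(\hat\psi_S)$, of $\prod_{r\in S}a_r$, and of the labels used. Multiply it by further independent noise signs until there are $L$ noise factors in total. Then $z$ is uniform and independent of the indices, and $\xi$ has conditional mean $\tau\operatorname{sign}(\hat\psi_S)\chi_S(z)$, as required.

In the null case the labels are independent uniform signs, so every component outputs a uniform pair $(x,\xi)$. ∎

### B.3 Proof of Theorem 4.1

Suppose such an algorithm exists. Choose $s$ such that $s-2$ is a multiple of $3$ and $c(s-2)>C$. Take $k$ from Assumption 2.1, and $\kappa,\eta$ from Lemma 4.2. Set
$$
T=n^{s-2},\qquad \omega=T^{-1/3}.
$$
Use the population of Section 4.2, with contexts $u(x_t)$ for i.i.d. $(x_t,\xi_t)\sim\mathcal D_\sigma$. Since $d=O(n)$, the regret is $o(T^{2/3})$, uniformly in $\sigma$. Write $g_t$ for the value of $g$ in round $t$.

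**Consequences of small regret.** Let $D^0(p)$ equal $1$ at $p=0$, $1/2$ on $(0,1/2]$, and $1/4$ on $(1/2,1]$. The rare valuations lie in $[1/4,3/4]$, at distance at least $\Delta$ from $1/2$. Prices therefore fall into three groups.

- *Middle prices*, in $(1/2-\Delta,1/2]$, have demand $1/2+\omega g_t$.
- *High prices*, in $(3/4,1]$, have demand $1/4=D^0(p)$.
- All other prices are *costly*. Their demand is within $4\omega$ of $D^0(p)$, and for large $n$ their revenue is at most $1/4-\Delta/8$.

The optimal revenue is at least $1/4+\omega(g_t)_+/2$. Hence the expected number of costly rounds is $o(T^{2/3})=o(\omega^{-2})$.

Let $b_t=1$ if $p_t$ is a middle price, and $b_t=-1$ otherwise. In either case, the regret of round $t$ is at least $\frac\omega4(|g_t|-b_tg_t)$. Since $\omega T=T^{2/3}$,
$$
\frac1T\,\mathbb E\sum_tb_tg_t\ge\gamma-o(1),\qquad \gamma:=\mathbb E|g(z)|. \tag{11}
$$
The constant $\gamma$ is positive and does not depend on $n$.

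**Two experiments.** In both experiments, the algorithm sees $u(x_t)$ but not $\xi_t$, and a middle price is accepted with probability $1/2+\omega\xi_t/\kappa$. This is a valid probability for large $n$. Any other price $p$ is accepted with probability $D_t(p)$ in the *real* experiment, and with probability $D^0(p)$ in the *simulated* one.

Because $\mathbb E[\xi_t\mid x_t]=\kappa g_t$, the algorithm's view in the real experiment is exactly the pricing interaction. Define
$$
Y=\frac1T\sum_tb_t\xi_t\in[-1,1].
$$
The price is chosen before $\xi_t$ is used, so (11) gives $\mathbb E_{\rm real}Y\ge\kappa\gamma-o(1)$.

The two experiments differ only in the answers to nonzero costly prices. Each such answer has relative entropy at most $(4\omega)^2/(3/16)\le100\omega^2$. By the chain rule, applied to the whole transcript including the $\xi_t$,
$$
\mathrm{KL}(\text{real}\,\|\,\text{simulated})\le100\,\omega^2\,\mathbb E_{\rm real}[\text{number of costly rounds}]=o(1).
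$$
Pinsker's inequality now gives $\mathbb E_{\rm simulated}Y\ge\kappa\gamma-o(1)$.

**The distinguisher.** Generate $T$ pairs by Lemma 4.2 and run the simulated experiment, which does not require $\sigma$. Output "planted" with probability $(1+Y)/2$. This takes time polynomial in $n$.

For uniform pairs, $\xi_t$ is independent of $b_t$, so $\mathbb EY=0$. The advantage is therefore at least $\kappa\gamma/2-o(1)$, contradicting Assumption 2.1. ∎

### B.4 Proof of Theorem 4.2

Choose an integer $s>C/c$, take $k$ from Assumption 2.1, and set $\eta=1/4$, $T=n^s$ and $K=2^k+1$. A context encodes the indices $(i_1,\dots,i_k)$ of one parity sample, in the manner of Section 4.2.

One type has valuation $1$ and weight $\beta$, to be chosen below. For each $a\in\{\pm1\}^k$, there is a type with
$$
\text{valuation }\ \frac1k\sum_r\mathbf 1\{a_r=\sigma_{i_r}\}
\qqu\text{and weight }\ (1-\beta)2^{-k}\Big(1+\frac12\prod_ra_r\Big).
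$$

The valuation can be simulated from the label of the sample. With probability $\beta$, return $1$. Otherwise, draw a uniform sign vector whose product is the label, and return its fraction of positive entries. In the planted case, this vector has the same conditional distribution as $(a_r\sigma_{i_r})_r$.

Let $\chi=\prod_r\sigma_{i_r}$. For $1\le j\le k$, price $j/k$ earns $X_j+\chi Y_j$, where
$$
X_j=\frac jk\Big(\beta+(1-\beta)\,\mathbb P\{\mathrm{Bin}(k,\tfrac12)\ge j\}\Big),\qquad
Y_j=(-1)^{k-j}\,\frac{1-\beta}{2^{k+1}}\,\frac jk\binom{k-1}{j-1}.
$$
At $\beta=0$ we have $X_k<X_1$, while at $\beta=1$ the unique maximum is $X_k$. Choose the smallest $\beta$ for which $X_k$ is a maximum. This $\beta$ is rational and lies in $(0,1)$, and $X_j=X_k=:X$ for some $j<k$. Since $k\ge4$, we have $\frac jk\binom{k-1}{j-1}\ne1$, so $Y_j\ne Y_k$.

Over the random secret and indices, $\mathbb E\chi=o(1)$. The expected optimal revenue in the planted case is thus at least
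$$
X+\mathbb E\max\{\chi Y_j,\chi Y_k\}=X+\tfrac12|Y_j-Y_k|-o(1).
$$
An algorithm with regret $O(d^CT^{1-c})=o(T)$ attains this average revenue up to $o(1)$.

In the null case, the simulated valuation is independent of the context and the past, so every algorithm has expected average revenue at most $X$. Outputting "planted" with probability equal to the realized average revenue gives constant advantage. This contradicts Assumption 2.1. ∎
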